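\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\EE{\mathbb{E}}
\def\II{\mathbb{I}}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\le{\leqslant}
\def\ge{\geqslant}

\title{Sharp error bounds and domain of validity\\ for the Luria-Delbr\"uck distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of mutants in a culture grown from $n$ cells is known to converge to the Luria-Delbr\"uck distribution, provided the expected number of mutations $\alpha$ has a finite limit. That limit theorem is replaced here by a bound in total variation, valid for any non-lattice generation time of normal cells, any relative fitness $\rho$, and any value of $\alpha$. For exponential generation times a matching lower bound is proved. In the neutral case for instance, the distance has exact order $\min\{1,\,np+\log^2(1+\alpha)/n\}$, where $p$ is the mutation probability. For general generation times, a necessary and sufficient condition is given for the number of mutants to be asymptotically of Luria-Delbr\"uck type. It changes form at $\rho=1$ and at $\rho=2$. At the second value, it includes a regime in which two large errors cancel. The proofs combine the Bellman-Harris equation with smoothing inequalities for power series.
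\end{abstract}

\section{Introduction}
Since the experiment of Luria and Delbr\"uck (1943), mutation probabilities have been measured by growing parallel cultures, counting the mutants in each, and fitting a heavy tailed distribution to the counts. That distribution goes back to Lea and Coulson (1949) and to Bartlett; its history is told by Zheng (1999). It is only an approximation of the true law of the count, which is defined by the following model:
\begin{itemize}
\item the culture starts from $n$ newborn normal cells;
\item normal cells divide after a time with distribution $G$ on $(0,+\infty)$, assumed non-lattice (not carried by the multiples of one number);
\item at each such division, one of the two daughters is a mutant with probability $p$, and otherwise both are normal;
\item mutants divide into two mutants after an exponential time with rate $\mu$;
\item generation times and mutation events are independent.
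\end{itemize}
This is known as the G/M/0 model, and as the M/M/0 model when $G$ is exponential. Let $M$ be the number of mutants at time $t$. Define $\nu$, $C$, $\rho$ and $\alpha$ by
$$
2\int_0^{\infty}\ee^{-\nu s}\,\dd G(s)=1\;,\quad
C=\Big(4\nu\int_0^{\infty}s\ee^{-\nu s}\,\dd G(s)\Big)^{-1},\quad
\rho=\frac{\nu}{\mu}\;,\quad \alpha=npC\ee^{\nu t}\;.
$$
The size of a mutant clone of age $u$ is geometric, with generating function $\varphi_u$. The Luria-Delbr\"uck distribution LD$(a,\rho)$ has generating function $g_a=\exp(a(h-1))$, where
$$
\varphi_u(z)=\frac{z\ee^{-\mu u}}{1-z+z\ee^{-\mu u}}\;,\qquad
h=\int_0^{\infty}\varphi_u\,\nu\ee^{-\nu u}\,\dd u\;.
$$
Hamon and Ycart (2012, Theorem 1.1) proved that if $n\to\infty$, $p\to0$, $t\to\infty$ and $\alpha\to a\in(0,\infty)$, then $M$ converges in distribution to the LD$(a,\rho)$. (The factor $\nu$ in $C$, omitted in their formula (1.2), appears in Ycart (2014).)

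Later work has followed two lines. The first enlarges the model and keeps $\alpha$ bounded. It covers general mutant lifetimes and cell deaths (Ycart 2013, 2014), dependence on birth dates (Mazoyer 2017), asymmetric division (Montgomery-Smith and Oveys 2021), and birth-death processes with a fixed initial size (Cheek and Antal 2018). The second deals with large $\alpha$. M\"ohle (2005), Angerer (2010), and Keller and Antal (2015) obtain stable limits by starting from a compound Poisson law, so the passage from the branching process to that law is not examined. Brouard and Leman (2026) derive stable laws from a Markov branching model with one initial cell. Kessler and Levine (2015) observe that at a fixed time, the Luria-Delbr\"uck distribution fails for one initial cell and is restored by a large inoculum. We know of no earlier result giving the order of the error, or the range of $(n,p,t)$ over which it vanishes.

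\medskip
Our first aim is to bound the error for all values of the parameters. Denote by $d(a)$ the total variation distance between the law of $M$ and the LD$(a,\rho)$. Three quantities are needed: the width $b$ of the LD$(\alpha,\rho)$, its sensitivity $\kappa$ to a relative change of $\alpha$, and a truncation term $\tau$.
$$
\begin{array}{c|ccc}
&b&\kappa&\tau\\\hline
\rho<1&(1+\alpha)^{1/\rho}&\alpha\wedge1&np\\
\rho=1&1+\alpha&\log(1+\alpha)&np\\
1<\rho<2&(1+\alpha)^{1/\rho}&\alpha/b&np\\
\rho=2&((1+\alpha)\log(\ee+\alpha))^{1/2}&\alpha/b&np\,(1\wedge\ee^{\mu t}/b)\\
\rho>2&(1+\alpha)^{1/2}&\alpha/b&np\,(1\wedge\ee^{\mu t}/b)
\end{array}
$$
Let $N(s)$ be the size at time $s$ of a population grown from one cell without mutation. The remainder $\Delta(s)=\EE N(s)-C\ee^{\nu s}$ is $o(\ee^{\nu s})$, and is zero if $G$ is exponential. Set
$$
\eta=np\left(\frac{|\Delta(t)|}{b}+\int_0^t|\Delta(s)|\Big(1\wedge\frac{\ee^{\mu(t-s)}}{b}\Big)\dd s\right),
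\qquad \eps=\frac{\kappa^2}{n}+\tau+\eta\;.
$$
Finally let $\gamma=\int\ee^{-2\nu s}\dd G(s)$, which lies in $(\frac14,\frac12)$, and $v=(4\gamma-1)/(1-2\gamma)>0$. The sum of the moduli of the coefficients of a power series $f$ is denoted by $\|f\|$.

\begin{theorem}
\label{th:rate}
There is a constant $K$, depending only on $G$ and $\mu$, such that the following hold.
\begin{itemize}
\item[(i)] For all $n\ge1$, $0<p\le\frac12$ and $t\ge0$, one has $d(\alpha)\le K\eps$.
\item[(ii)] Let $n\to\infty$, $p\to0$, $t\to\infty$, with $\kappa^2/n\to0$ and $\tau+\eta=o(\kappa^2/n)$. Then
$$
d(\alpha)\sim\frac{v\alpha^2}{4n}\,\big\|(h-1)^2g_\alpha\big\|\;,
$$
and the right hand side lies between $\kappa^2/(Kn)$ and $K\kappa^2/n$.
\item[(iii)] If $G$ is exponential, then $d(\alpha)\ge(1\wedge\eps)/K$ whenever $n$, $t$ and $1/p$ exceed $K$.
\end{itemize}
\end{theorem}

Under the hypotheses of Hamon and Ycart, $\eps$ tends to $0$, so (i) contains their theorem. In the M/M/0 model, the exact rate in that theorem is $n^{-1}+\ee^{-\nu t}$. But $\alpha$ may be much larger. For $\rho=1$, (i) and (iii) give the order announced in the abstract. For $\rho<1$ they give $1\wedge(np+n^{-1})$ as soon as $\alpha\ge1$, however long the culture is grown.

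The second aim is to decide exactly when some Luria-Delbr\"uck distribution fits, for a general $G$. Denote by $\lambda$ the exact expected number of mutations up to time $t$. It is equivalent to $\alpha$ when $t\to\infty$ and $pt\to0$.

\begin{theorem}
\label{th:range}
Let $p=p_n\to0$ and $t=t_n\to\infty$ be arbitrary sequences. There exists a sequence $(a_n)$ such that $d(a_n)\to0$ as $n\to\infty$, if and only if:
$$
\begin{array}{ll}
np\to0&\mbox{when }\rho<1\;,\\
np\to0\ \mbox{ and }\ \log(1+\alpha)=o(\sqrt n)&\mbox{when }\rho=1\;,\\
np\to0\ \mbox{ and }\ \alpha^{2-2/\rho}=o(n)&\mbox{when }1<\rho<2\;,\\
2v\lambda/n-\log^+(np)=o(\log(\ee+\lambda))\qquad&\mbox{when }\rho=2\;,\\
\alpha=o(n)&\mbox{when }\rho>2\;.
\end{array}
$$
One can then take $a_n=\alpha$ if $\rho\le1$, and a suitable $a_n\sim\lambda$ if $\rho>1$.
\end{theorem}

The conditions can be understood from three remarks.
\begin{enumerate}
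\item The LD$(\alpha,\rho)$ counts on average $Cnp$ clones older than $t$, which cannot exist in the culture. When $\rho<2$, one of them is enough to change the outcome. This is the term $\tau$.
\item The final number of normal cells has relative variance close to $v/n$. Hence $\alpha$ is in effect random, and this costs $\kappa^2/n$.
\item Removing old clones reduces the dispersion of $M$, whereas a random $\alpha$ increases it. When $\rho=2$, each effect can change the Gaussian variance by a fixed proportion, and the two can cancel. The approximation may then hold although $np$ and $\alpha/n$ both tend to infinity.
\end{enumerate}

Total variation is well suited to fluctuation analysis. On a sample of $k$ cultures, the level of any test or confidence region computed under the LD$(\alpha,\rho)$ is wrong by at most $k\,d(\alpha)$. This applies in particular to the generating function estimators that Hamon and Ycart designed for large $\alpha$. We have not tried to make $K$ explicit.

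The proofs use the convolution method of Le Cam (1960), in which compound Poisson bounds are improved by smoothness estimates: see Roos (2003) and \v{C}ekanavi\v{c}ius and Novak (2022). The integral equation for the mutant count is classical, and was used for limit theorems by Mazoyer (2017) and by Montgomery-Smith and Oveys (2021). The difficulty here is that one initial cell may give rise to many dependent mutations, so that its contribution is not rare. We expand the equation in seminorms for which that contribution is nevertheless small.

The expansion is stated in section \ref{BH} and proved in the appendix. Section \ref{Smooth} contains the smoothing inequalities. Parts (i) and (ii) of theorem \ref{th:rate} are proved in section \ref{Err}, theorem \ref{th:range} in section \ref{Dom}, and part (iii) in section \ref{MM}.

\section{Bellman-Harris processes with mutations}
\label{BH}
This section describes the progeny of one initial cell. Throughout, $p\le\frac12$. The letters $c$ and $K$ denote positive constants that depend only on $G$ and $\mu$ and may change from line to line. We write $f\lesssim g$ for $f\le Kg$, and $f\asymp g$ if also $g\lesssim f$. Two classical facts are used: $\EE N(s)\sim C\ee^{\nu s}$ (Harris 1963, chap.~VI, Theorem 17.1), and $\ee^{-\nu s}N(s)$ converges almost surely to a limit with mean $C$ (Nerman 1981, Theorem 5.4 and Corollary 3.3).

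Let $R_p(s)$ be the expected number of divisions of normal cells in $[0,s]$, with $R_p(s)=0$ for $s\le0$:
\begin{equation}
\label{renew}
R_p=\sum_{k\ge0}(2-p)^kG^{*(k+1)}=G+(2-p)\,G*R_p\;.
\end{equation}
Thus $R_0=\EE N-1$ on $[0,\infty)$. The mutation times $T_j$ have intensity $p\,\dd R_p$, and $\lambda=npR_p(t)$. Let $\nu_p$ be such that $\dd G_p(s)=(2-p)\ee^{-\nu_ps}\dd G(s)$ is a probability. Then $\nu_p\ge c$ and $0\le\nu-\nu_p\lesssim p$.

\begin{lemma}
\label{lem:renew}
\begin{itemize}
\item[(a)] For $s\ge0$, $1+R_p(s)\asymp\ee^{\nu_ps}$, and $R_p(r-s)\lesssim\ee^{-\nu_ps}R_p(r)$ for all $r$.
\item[(b)] As $p\to0$ and $r\to\infty$, $R_p(r-s)/R_p(r)\to\ee^{-\nu s}$, locally uniformly in $s$.
\item[(c)] $\dd R_p\le\dd R_0$, and $R_0(s)-R_p(s)\lesssim p(1+s)\ee^{\nu s}$ for $s\ge0$.
\item[(d)] $\int_0^r(\ee^{-\nu s}R_0(s)-C)\,\dd s$ has a finite limit as $r\to\infty$.
\end{itemize}
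\end{lemma}
\begin{proof}
(a) We have $(2-p)\ee^{-\nu_ps}\dd R_p(s)=\sum_{k\ge1}\dd G_p^{*k}(s)$. Since $1-G_p(c)\ge c$, this renewal measure gives bounded mass to unit intervals, whence the upper bound. Next $1-G_p(s)\le2\ee^{-\nu_ps}$, and conditioning on the last renewal before $s$ gives
$$
1=\sum_{k\ge0}\int_{[0,s]}(1-G_p(s-r))\,\dd G_p^{*k}(r)\le2\ee^{-\nu_ps}(1+2R_p(s))\;.
$$
The last claim follows for large $r$. For bounded $r$ it follows from monotonicity.

(b) By (a) and Helly's theorem, along subsequences $R_p(r+\cdot)/R_p(r)$ converges pointwise to a monotone function $f$, with $f(0)=1$ and $f(s)\lesssim\ee^{\nu s}$. By (\ref{renew}) and dominated convergence, $f=2G*f$. So $\ee^{-\nu s}f(s)$ is bounded and invariant under convolution with the non-lattice law $G_0$. A bounded continuous function with this property is constant (Feller 1971, section XI.9). Regularizing, we see that $\ee^{-\nu s}f(s)$ is constant almost everywhere. Monotonicity gives $f(s)=\ee^{\nu s}$ everywhere, as well as local uniformity.

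(c) By (\ref{renew}), $R_0-R_p=p\,R_0*R_p\le p\,R_0*R_0$. Then use (a).

(d) The renewal function of a non-lattice law with mean $m$ and finite variance is $r/m+\mbox{const}+o(1)$ (Feller 1971, section XI.3). For $G_0$, this says that $\int_{[0,r]}\ee^{-\nu s}\dd R_0(s)-\nu Cr$ converges. Integrate by parts.
\end{proof}

By (a), there is $t_0\ge2$ such that $R_p(s+t_0)-R_p(s)\gtrsim\ee^{\nu_ps}$ for $s\ge0$. Let $t\ge t_0$, and let $f$ be positive and nondecreasing, with $f(u+s)\le\ee^{2\mu s}f(u)$ for $s\ge0$. Cutting $[0,t]$ into intervals of lengths between $t_0$ and $2t_0$ gives
\begin{equation}
\label{compare}
\lambda\asymp np\,\ee^{\nu_pt}\;,\qquad
np\int_{[0,t]}f(t-s)\,\dd R_p(s)\asymp\lambda\int_0^tf(u)\ee^{-\nu_pu}\,\dd u\;.
\end{equation}

We turn to the clones. Put $\psi_u=\varphi_u-1$. Its derivative in $u$ is $\psi_u'=\mu\varphi_u\psi_u$. Given a \emph{scale} $B\ge1$, let
$$
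w(u)=1\wedge\frac{\ee^{\mu u}}{B}\;,\qquad u_B=\frac{\log B}{\mu}\;,
$$
$$
x=p\int_{[0,t]}w(t-s)\,\dd R_p(s)\;,\qquad x_2=p\int_{[0,t]}w(t-s)^2\,\dd R_p(s)\;.
$$
The measure $\dd w$ is understood to have mass $w(0)$ at $0$, so that $x=p\int R_p(t-u)\,\dd w(u)$.

For $|\theta|\le\pi$, $Y=\ee^{\mu u}$ and $k=1-\cos\theta$, direct computation gives
$$
|\varphi_u(\ee^{\ii\theta})|^{2}=\frac1{1+2Y(Y-1)k}\;,\qquad
\psi_u(\ee^{\ii\theta})=\frac{-Y(2Y-1)k+\ii Y\sin\theta}{1+2Y(Y-1)k}\;.
$$
Hence, for bounded $y$,
\begin{align}
&-\re\psi_u(\ee^{\ii\theta})\asymp1\wedge\theta^2Y^2\;,&&
1-|\varphi_u(\ee^{\ii\theta})|\gtrsim(1\wedge\theta^2Y^2)\,\II_{u\ge1}\;,\label{real}\\
&\psi_u(\ee^{\ii y/B})=\ii yw(u)+O(w(u)^2)\;,&&
(\im-\re)\,\psi_u(\ee^{\ii/B})\gtrsim w(u)\;.\label{imag}
\end{align}
Let $\omega(\theta)$ be $|\theta|^\rho$, $\theta^2\log(4/|\theta|)$ or $\theta^2$, according as $\rho<2$, $\rho=2$ or $\rho>2$. Integrating (\ref{real}),
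\begin{equation}
\label{omega}
1-\re h(\ee^{\ii\theta})\asymp\int_0^\infty(1-|\varphi_u(\ee^{\ii\theta})|)\,\ee^{-\nu u}\dd u\asymp\omega(\theta)\;.
\end{equation}
The width $b$ was chosen so that $\alpha\,\omega(1/b)\asymp\alpha\wedge1$. Moreover,
\begin{equation}
\label{decay}
\alpha\,\omega(y/b)\gtrsim|y|^{\rho\wedge1}\qquad(\alpha\ge1\;,\ 1\le|y|\le\pi b)\;.
\end{equation}

Call a power series $S$ \emph{admissible} if $\|S\|\le1$ and $\|(z-1)S\|\le1/B$. Define
$$
[f]_k=\sup\{\|fS_1\cdots S_k\|\;:\ S_1,\ldots,S_k\mbox{ admissible}\}\;,\qquad[f]_0=\|f\|\;.
$$
These seminorms decrease with $k$, and $[f_1f_2]_{k+l}\le[f_1]_k[f_2]_l$. Since $[z^j-1]_1\le2\wedge(j/B)$ and a clone of age $u$ has mean size $\ee^{\mu u}$,
\begin{equation}
\label{psi}
[\psi_u]_1\le2w(u)\;,\qquad[\psi'_u]_1\le2\mu w(u)\;.
\end{equation}
The series $\frac12\varphi_{u_B}$ is admissible, and its modulus at $\ee^{\ii y/B}$ is at least $1/(2+2|y|)$. Therefore
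\begin{equation}
\label{eval}
|f(\ee^{\ii y/B})|\le(2+2|y|)^k\,[f]_k\;.
\end{equation}

The number of mutants at time $t$ stemming from one cell has generating function $F=\EE\prod_{T_j\le t}\varphi_{t-T_j}$. Hence $d(a)=\frac12\|F^n-g_a\|$. Write
$$
U=F-1\;,\qquad A=p\int_{[0,t]}\psi_{t-s}\,\dd R_p(s)\;.
$$

\begin{proposition}
\label{prop:one}
For all $p$, $t$ and $B$, one has $[U]_1+[A]_1\lesssim x$ and $[U-A]_2\lesssim x^2$. As $p\to0$, uniformly in $t$ and $B$,
$$
\Big[U-A-\frac{1+v}{2}A^2\Big]_3=O(x^3)+o\big(x^2+p\,w(t)^2\big)\;.
$$
\end{proposition}
The proof is in the appendix.

\begin{corollary}
\label{cor:log}
If $p\to0$, $x\to0$ and $t\ge t_0$, then uniformly for bounded $y$,
$$
\log F(\ee^{\ii y/B})=A(\ee^{\ii y/B})-\frac v2y^2x^2+o(x^2+x_2)\;.
$$
\end{corollary}
\begin{proof}
By (\ref{compare}), $p\,w(t)^2\lesssim x_2$. By (\ref{eval}) and the proposition, $\log(1+U)=A+\frac v2A^2+o(x^2+x_2)$ at $\ee^{\ii y/B}$. At that point $A=\ii yx+O(x_2)$ by (\ref{imag}), and $x_2\le x$.
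\end{proof}

When $B=1$, the first two bounds of proposition \ref{prop:one} hold, with the same proof, for arbitrary clone size distributions. They give $\|F^n-\ee^{nA}\|\le n\|F-\ee^A\|\lesssim\lambda^2/n$, whatever the dynamics of mutants. For the Yule clones of our model, smoothing will replace $\lambda$ by $\kappa$.

\section{Smoothing inequalities}
\label{Smooth}
Admissible factors will now be found inside $g_a$ and inside the powers of $F$. Let
$$
\Phi(\theta)=\EE\prod_{T_j\le t}|\varphi_{t-T_j}(\ee^{\ii\theta})|\;,\qquad
J(\theta)=\int_1^t(1\wedge\theta^2\ee^{2\mu u})\,\ee^{-\nu u}\,\dd u\;.
$$

\begin{lemma}
\label{lem:Phi}
For $t\ge t_0+1$ and $|\theta|\le\pi$, $|F(\ee^{\ii\theta})|^n\le\Phi(\theta)^n\le\exp\big(-c\,(n\wedge\lambda J(\theta))\big)$.
\end{lemma}
\begin{proof}
By (\ref{real}), $|\varphi_u(\ee^{\ii\theta})|\le1-\zeta(u)$ with $\zeta(u)=c(1\wedge\theta^2\ee^{2\mu u})\II_{u\ge1}$. Let $X=p\int_{[0,t]}\zeta(t-s)\,\dd R_p(s)$. By (\ref{compare}) at time $t-1$, $nX\gtrsim\lambda J(\theta)$.

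The only property of $w$ used in the proof of $[U-A]_2\lesssim x^2$, besides (\ref{psi}) for $\psi_u$, is that it is nondecreasing. For $0<\delta\le1$, that proof applies with the numbers $1-\delta\zeta(u)$ in place of $\varphi_u$, with $\delta\zeta$ in place of $w$, and with absolute values in place of seminorms. It gives
$$
\Phi(\theta)\le\EE\prod_{T_j\le t}(1-\delta\zeta(t-T_j))\le1-\delta X+K\delta^2X^2\;.
$$
Take $\delta=1\wedge(2KX)^{-1}$.
\end{proof}

Fix a large constant $\alpha_0$, with $\log\alpha_0\ge4\nu(t_0+1)$. We say that (H) holds if either $\alpha\le\alpha_0$, or else $\kappa^2\le n$ and
$$
np\le1\ \mbox{ if }\rho<2\;,\qquad\nu t\ge\tfrac14\log\alpha\ \mbox{ if }\rho=2\;,\qquad t\ge t_0+1\ \mbox{ if }\rho>2\;.
$$
For $\rho\ge2$ we have $\tau\ge np/b=\alpha\ee^{-\nu t}/(Cb)$. So, $\alpha_0$ being large, $\kappa^2/n+\tau\le1$ implies (H) for every $\rho$. For $\rho\ge2$, the inequality $\kappa^2\le n$ reads $\alpha/n\le b^2/\alpha$, so that under (H),
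\begin{equation}
\label{Hgauss}
p\ee^{\nu t}\asymp\alpha/n\lesssim1+t\;,\qquad pt\lesssim1\;,\qquad b\lesssim n\qquad(\rho\ge2)\;.
\end{equation}
Put $\xi=\ee^{-cn}\,\II_{\alpha>\alpha_0}$ with $c$ small enough. Since $\kappa\gtrsim1$ for $\alpha>\alpha_0$, we have $n^3\xi\lesssim\kappa^2/n$.

\begin{proposition}
\label{prop:smooth}
Assume (H), and take $B=b$ and $a\in[\alpha/2,2\alpha]$. For every series $f$, $\|fg_a\|\lesssim[f]_4$. If $j,l\ge0$ and $j+l\ge n-2$, then
$$
\|f\,F^jg_{a/n}^l\|\lesssim[f]_4+\xi\|f\|\;.
$$
\end{proposition}
\begin{proof}
If $\alpha\le\alpha_0$, then $b$ is bounded and the constant $1/(2b)$ is admissible, so $\|f\|\lesssim[f]_4$. Let $\alpha>\alpha_0$.

A sum of independent geometric variables has a log-concave, hence unimodal, distribution. Its generating function $P=\sum P_kz^k$ therefore satisfies
\begin{equation}
\label{unimodal}
\|(z-1)P\|=2\max_kP_k\le\frac1\pi\int_{-\pi}^\pi|P(\ee^{\ii\theta})|\,\dd\theta\;.
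\end{equation}
The LD$(a',\rho)$ is a mixture of such sums, the ages forming a Poisson process with intensity $a'\nu\ee^{-\nu u}\dd u$. For $a'\asymp\alpha$, averaging (\ref{unimodal}) and using (\ref{omega}) and (\ref{decay}) gives
\begin{equation}
\label{gsmooth}
\|(z-1)g_{a'}\|\le\int_{-\pi}^\pi\ee^{-c\alpha\omega(\theta)}\,\dd\theta\lesssim1/b\;.
\end{equation}
Since $g_a=g_{a/4}^4$, the first claim follows.

For the second we may assume $n\ge10$. Let $m=\lfloor n/10\rfloor$. One of $j,l$ is at least $4m$. If it is $l$, use (\ref{gsmooth}) with $a'=am/n$. If it is $j$, it suffices to write $F^m=S+S'$, where $\|S\|\le1$, $\|(z-1)S\|\lesssim1/b$ and $\|S'\|\le\ee^{-cn}$.

Suppose $\rho\ge2$. By (\ref{Hgauss}) and (\ref{compare}), $\lambda\asymp\alpha$. Conditioning on the mutation times, (\ref{unimodal}) and lemma \ref{lem:Phi} give
$$
\|(z-1)F^m\|\lesssim\ee^{-cn}+\int_{-\pi}^\pi\ee^{-c\alpha J(\theta)}\,\dd\theta\;.
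$$
If $\rho>2$, then $\alpha J(\theta)\gtrsim b^2\theta^2$. If $\rho=2$, the same holds for $|\theta|\le\alpha^{-1/4}$ because $t\gtrsim\log\alpha$, and $\alpha J(\theta)\gtrsim\sqrt\alpha$ elsewhere. As $b\lesssim n$, we can take $S=F^m$.

Suppose $\rho<2$. As in Hamon and Ycart (2012, section 2), grow $m$ trees without mutation, mark each division with probability $p$, and at marked divisions replace one daughter's subtree by a mutant clone. Since $\ee^{-\nu s}N(s)$ converges almost surely, there is $s_1$ such that, with positive probability, a tree has at least $c\ee^{\nu s}$ divisions by time $s$ for all $s\ge s_1$. By Hoeffding's inequality, the event $\Gamma$ that at least $cn$ trees do so has probability at least $1-\ee^{-cn}$. Let $S$ be the contribution of $\Gamma$ to $F^m$, and $T$ the time of the first mark. Given trees in $\Gamma$, the probability that $T>s$ is at most $\exp(-cnp\ee^{\nu s})$ for $s\ge s_1$. Since $np\le1$, it follows that $\EE[\ee^{\mu T}\II_\Gamma]\lesssim(np)^{-1/\rho}$.

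Given trees and marks, the generating function $P$ of the number of mutants satisfies $\|(z-1)P\|\le2\ee^{-\mu(t-T)}$. This is trivial if $T>t$, and otherwise $\varphi_{t-T}$ is a factor of $P$. Hence $\|(z-1)S\|\lesssim\ee^{-\mu t}(np)^{-1/\rho}\asymp1/b$.
\end{proof}

\section{Error bounds}
\label{Err}
Parts (i) and (ii) of theorem \ref{th:rate} are proved in this section, where $B=b$. Write $L_a=a(h-1)$, $L=L_\alpha$, $Q=nA-L$, and
$$
I=\int_0^\infty w(u)\,\nu\ee^{-\nu u}\dd u=\int\ee^{-\nu u}\,\dd w(u)\;.
$$
The order of $I$ is $b^{-\rho}$, $(1+\log b)/b$ or $1/b$, according as $\rho<1$, $\rho=1$ or $\rho>1$. Therefore
\begin{equation}
\label{orders}
\alpha I\asymp\kappa\;,\qquad[L]_1\lesssim\kappa\;,\qquad nx\lesssim\kappa\;,\qquad\alpha\int_0^\infty w(u)^2\ee^{-\nu u}\dd u\lesssim1\;.
\end{equation}

\begin{lemma}
\label{lem:main}
Under (H), for $a\in[\alpha/2,2\alpha]$, both $n[F-g_{a/n}]_2$ and $d(a)$ are $\lesssim\kappa^2/n+[nA-L_a]_2$.
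\end{lemma}
\begin{proof}
By Taylor's formula,
$$
F-g_{a/n}=(U-A)+\Big(A-\frac{L_a}n\Big)-\frac{L_a^2}{n^2}\int_0^1(1-r)\,g_{ra/n}\,\dd r\;.
$$
Proposition \ref{prop:one} and (\ref{orders}) give the first bound. For the second, apply proposition \ref{prop:smooth} to each term of
\begin{equation}
\label{telescope}
F^n-g_a=\sum_{j=0}^{n-1}(F-g_{a/n})\,F^jg_{a/n}^{n-1-j}\;,
\end{equation}
and use $\|F-g_{a/n}\|\le2$.
\end{proof}

It remains to bound $Q$. The loss of normal cells through mutation is measured by
$$
D=np\int_{[0,t]}w(t-s)\,\dd(R_0-R_p)(s)\;.
$$

\begin{lemma}
\label{lem:Q}
One has $[Q]_1\lesssim\tau+\eta+D$. If $\kappa^2/n+\tau\le1$, then $D\lesssim\kappa^2/n+\tau$. If in addition $t\to\infty$ and $\tau\to0$, then $D=o(\kappa^2/n+\tau)$.
\end{lemma}
\begin{proof}
Replacing $R_p$ by $R_0$ in $Q$ costs at most $2D$. On $(0,\infty)$, $\dd R_0=C\nu\ee^{\nu s}\dd s+\dd\Delta$. After integration by parts, what remains is
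$$
-\alpha\int_t^\infty\psi_u\,\nu\ee^{-\nu u}\dd u-np\,\Delta(0)\psi_t
+np\,\Delta(t)\psi_0+np\int_0^t\Delta(s)\psi'_{t-s}\,\dd s\;.
$$
By (\ref{psi}), the first two terms contribute $O(\tau)$ and the last two $O(\eta)$.

Lemma \ref{lem:renew}(c) gives
$$
D\lesssim p\alpha\int_{[0,t]}(1+t-u)\,\ee^{-\nu u}\,\dd w(u)\;.
$$
Suppose $\rho\le1$, and put $s_b=t-u_b$. On the support $[0,u_b]$ of $\dd w$, $1+t-u\le(1+s_b^+)(1+u_b-u)$. The integral $\int(1+u_b-u)\ee^{-\nu u}\dd w(u)$ has order $b^{-\rho}$ if $\rho<1$, and $(1+u_b)^2/b$ if $\rho=1$. In both cases this is $\asymp b^\rho I^2$. Hence
$$
D\lesssim(1+s_b^+)\,\ee^{-\nu s_b}\,\kappa^2/n\;,\qquad\mbox{where }\ \ee^{-\nu s_b}=\ee^{-\nu t}+Cnp\;.
$$
Suppose $\rho>1$. Then $D\lesssim p(1+t)\alpha/b$. If $\rho<2$, or if $\rho\ge2$ and $b\le\ee^{\mu t}$, then $b\lesssim\ee^{\mu t}$, and $D\lesssim(1+t)\ee^{(\mu-\nu)t}\kappa^2/n$. Otherwise $\tau=np\ee^{\mu t}/b$, and (\ref{Hgauss}) gives
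$$
D\lesssim(1+t)\,(\alpha/n)\,\ee^{-\mu t}\tau\lesssim(1+t)^2\ee^{-\mu t}\tau\;.
$$
Each of these three bounds implies both claims on $D$.
\end{proof}

Part (i) is trivial if $\eps>1$. If $\eps\le1$, then (H) holds, and (i) follows from the two lemmas. The same argument, carried one step further, identifies the leading term of the error.

\begin{proposition}
\label{prop:second}
If $n\to\infty$, $p\to0$ and $\eps\to0$, then
$$
\Big\|F^n-g_\alpha-\Big(Q+\frac{v}{2n}L^2\Big)g_\alpha\Big\|=o(\eps)\;.
$$
\end{proposition}
\begin{proof}
Write $\bar g=g_{\alpha/n}$ and $Z=F-\bar g$. We have $[Q]_1\lesssim\eps$, $[Z]_2\lesssim\eps/n$, and $[1-\bar g]_1\lesssim\kappa/n\to0$. In (\ref{telescope}), substitute
$$
F^j\bar g^{\,n-1-j}=g_\alpha+(1-\bar g)\,\bar g^{\,n-1}+Z\sum_{l<j}F^l\bar g^{\,n-2-l}\;.
$$
Proposition \ref{prop:smooth} gives $\|F^n-g_\alpha-nZg_\alpha\|\lesssim\eps\kappa/n+\eps^2+n^2\xi=o(\eps)$.

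Since $np\,w(t)\le\tau$, proposition \ref{prop:one} and Taylor's formula for $\bar g$ give
$$
\Big[nZ-Q-\frac{1+v}2\,nA^2+\frac{L^2}{2n}\Big]_3=O(\kappa^3/n^2)+o(\kappa^2/n+\tau)=o(\eps)\;.
$$
Moreover $[nA^2-L^2/n]_2=[Q(2L+Q)]_2/n=o(\eps)$. Conclude with $\|fg_\alpha\|\lesssim[f]_4$.
\end{proof}

Under the hypotheses of (ii), lemma \ref{lem:Q} gives $\|Qg_\alpha\|=o(\kappa^2/n)$. Also $\|L^2g_\alpha\|\lesssim[L]_1^2\lesssim\kappa^2$. For the reverse inequality, evaluate at $\ee^{\ii/b}$, where $|L|\gtrsim\kappa$ by (\ref{imag}) and $|g_\alpha|\gtrsim1$ by (\ref{omega}). This proves (ii).

\section{Domain of validity}
\label{Dom}
This section is devoted to theorem \ref{th:range}, so $n\to\infty$, $p\to0$ and $t\to\infty$. Each assertion can be checked along subsequences, which will be extracted without further mention.

If $\alpha$ is bounded, then $np\to0$, $\lambda\sim\alpha$, and the conditions of the theorem hold. More generally, suppose that $\kappa$ is bounded and $np\to0$. Since $\Delta(s)=o(\ee^{\nu s})$, for each $\delta>0$ we have $\eta\le\delta\kappa+K_\delta\,np$. So $\eps\to0$ and $d(\alpha)\to0$. This settles the case of bounded $\alpha$, and sufficiency for $\rho<1$.

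From now on $\alpha\to\infty$. Then $\lambda\to\infty$ too: by (\ref{compare}), $\lambda\asymp\alpha$ if $pt\le1$, and $\lambda\gtrsim\ee^{\nu_pt}/t$ otherwise. For a given scale $B$, put
$$
\Lambda(y)=-n\re A(\ee^{\ii y/B})\ge0\;,\qquad V(y)=\Lambda(y)+\frac v2y^2nx^2\;.
$$
By (\ref{real}), $\Lambda(1)\asymp nx_2$ and $\Lambda(y)\lesssim(1+y^2)nx_2$.

Under the probability $\dd R_p(s)/R_p(t)$ on $[0,t]$, the age $t-s$ has tail $R_p(t-u)/R_p(t)$. By lemma \ref{lem:renew}, this tail tends to $\ee^{-\nu u}$ and is $\lesssim\ee^{-\nu_pu}$. Let $m_1,m_2$ be the first two moments of the law with generating function $h$. If $B\to\infty$, uniform integrability gives
\begin{equation}
\label{moments}
nx\sim m_1\lambda/B\quad(\rho>1)\;,\qquad\Lambda(1)\sim m_2\lambda/(2B^2)\quad(\rho>2)\;.
\end{equation}
For $\rho=2$, one has $m_1=2$ and $h(z)=1-2q+2q^2\log(1+1/q)$ with $q=1/z-1$. Hence, as $\theta\to0$,
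\begin{equation}
\label{h2}
h(\ee^{\ii\theta})-1=2\ii\theta-2\theta^2\log(1/|\theta|)+O(\theta^2)\;.
\end{equation}

\begin{lemma}
\label{lem:two}
If $\rho=2$ and $B^2\asymp\lambda\log\lambda$, then for fixed $y\neq0$,
$$
V(y)=\frac{y^2\lambda}{B^2}\Big(\log\lambda-\log^+(np)+\frac{2v\lambda}n+o\Big(\log\lambda+\frac\lambda n\Big)\Big)\;.
$$
\end{lemma}
\begin{proof}
The term $2v\lambda/n$ comes from (\ref{moments}). By (\ref{compare}), $\log\lambda-\nu t=\log(np)+O(1+pt)$ and $pt=o(\lambda/n)$. With $\theta=y/B$, it is therefore enough to prove that
$$
\Lambda(y)/(\lambda\theta^2)=(\nu t)\wedge\log\lambda+o(\log\lambda+\lambda/n)\;.
$$
If $pt$ stays away from $0$, then $\lambda/n$ is at least of order $\ee^{\nu_pt}/t$. The left hand side is $O(t\ee^{(\nu-\nu_p)t})$ by (\ref{compare}). So both it and $\nu t$ are $o(\lambda/n)$.

Let $pt\to0$, and $Y=\ee^{\mu u}$. Then $-\re\psi_u(\ee^{\ii\theta})$ equals $\theta^2Y^2+O(\theta^2Y+\theta^4Y^4)$ for $u\le u_B$, and is bounded for $u>u_B$. Since $Y^2=\ee^{\nu u}$ and $npR_p(t-u)\lesssim\lambda\ee^{-\nu u}$,
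$$
\Lambda(y)=\theta^2np\,\ee^{\nu t}\int_{[(t-u_B)^+,\,t]}\ee^{-\nu s}\,\dd R_p(s)+O(\lambda\theta^2)\;.
$$
By lemma \ref{lem:renew}(c), $\ee^{-\nu s}R_p(s)\to C$ when $s\to\infty$ with $s\le t$. Integrating by parts, the integral is equivalent to $C\nu(t\wedge u_B)$. Finally $\alpha\sim\lambda$ and $\nu u_B\sim\log\lambda$.
\end{proof}

\medskip\noindent
\emph{Necessity.} Suppose $d(a)\to0$, with $a=a_n$. The quantity $n(x_2+x^2)$ is continuous in $B$, is at least $\lambda/B^2$, and tends to $0$ as $B\to\infty$. Choose $B$ such that
$$
nx_2+nx^2=1\;.
$$
Then $B\to\infty$ and $x\to0$. By corollary \ref{cor:log}, $F^n=\exp(nA-\frac v2y^2nx^2+o(1))$ at $\ee^{\ii y/B}$, and the real part of the exponent is bounded for bounded $y$. As $\|F^n-g_a\|\to0$, we get
\begin{equation}
\label{match}
nA(\ee^{\ii y/B})-\frac v2y^2nx^2-L_a(\ee^{\ii y/B})\longrightarrow0\;.
\end{equation}
Indeed the left hand side is continuous in $y$, vanishes at $0$, and its exponential tends to $1$ locally uniformly. Since $V(1)\asymp1$, taking real parts gives $a\,\omega(1/B)\asymp1$.

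Let $\rho<2$. For each $y\neq0$ and $n$ large, (\ref{match}) and (\ref{omega}) give $V(y)\asymp|y|^\rho$, with constants independent of $y$. Taking $y$ large shows that $nx^2\to0$, so $nx_2\to1$. If $\ee^{\mu t}/B$ stayed bounded, (\ref{real}) would give $V(y)=O(y^2)$ uniformly, which is impossible for small $y$. Thus $s_B=t-u_B\to\infty$. Since $\nu_p\le\nu<2\mu$, (\ref{compare}) gives
$$
np\,\ee^{\nu_ps_B}\asymp nx_2\asymp1\;.
$$
Therefore $np\to0$, which is all that is required if $\rho<1$. Also $s_B\lesssim\log(1/p)$, so $ps_B\to0$. For $1\le\rho<2$, using (\ref{compare}) again and $\nu_p-\mu\ge-Kp$,
\begin{equation}
\label{nx}
nx\gtrsim\int_0^{u_B}\ee^{(\nu_p-\mu)r}\,\dd r\gtrsim u_B\wedge(1/p)\;.
\end{equation}
But $nx=o(\sqrt n)=o(1/p)$. Hence $pu_B\to0$, so $pt\to0$ and $\alpha\asymp B^\rho$. The integral in (\ref{nx}) then has order $\kappa$. So $\kappa=o(\sqrt n)$, which is the stated condition.

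Let $\rho\ge2$. From $a\,\omega(1/B)\asymp1$ we get $a/B\to\infty$. By (\ref{imag}), the imaginary part of (\ref{match}) at $y=1$ reads $nx+O(1)=(m_1+o(1))\,a/B$. So $a\sim\lambda$ by (\ref{moments}).

If $\rho>2$, both $\Lambda(1)$ and $-\re L_a(\ee^{\ii/B})$ are equivalent to $m_2\lambda/(2B^2)\asymp1$. By (\ref{match}), $nx^2\to0$, that is $\lambda/n\to0$. Then $pt\to0$, and $\alpha\sim\lambda=o(n)$.

If $\rho=2$, then $B^2\asymp\lambda\log\lambda$. By (\ref{match}) and (\ref{h2}), $V(1)\sim\lambda\log\lambda/B^2$. Lemma \ref{lem:two} gives $2v\lambda/n-\log^+(np)=o(\log\lambda+\lambda/n)$. Since $np\lesssim\lambda$, this forces $\lambda/n=O(\log\lambda)$, and the condition follows.

\medskip\noindent
\emph{Sufficiency, without cancellation.} Let $\rho\ge1$ and assume the condition of the theorem. If $\rho=2$, assume also $\lambda/n=o(\log\lambda)$, so that $\log^+(np)=o(\log\lambda)$.

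We first check that $pt\to0$. For $\rho>2$, $p\ee^{\nu t}\to0$. For $\rho<2$, $\nu t\le\log\alpha+\log(1/p)+K$, and $\log\alpha\lesssim\kappa=o(1/p)$. For $\rho=2$, (\ref{compare}) gives $\nu t\ge(1-o(1))\log\lambda$, and then $p\ee^{\nu_pt}\lesssim t$. It follows in all cases that $\lambda\sim\alpha$, that $\kappa^2/n\to0$, and that (H) holds. By lemma \ref{lem:main}, it suffices to find $a\sim\alpha$ such that $[nA-L_a]_2\to0$ at scale $B=b$.

Let $\chi_u=\psi_u-b\,w(u)(z-1)$, so that $\chi_0=0$. For $u>u_b$, $\chi'_u=\psi'_u$. For $u<u_b$, the identity $\psi_u-\ee^{\mu u}(z-1)=(\ee^{\mu u}-1)(z-1)\psi_u$ gives
$$
\chi'_u=\mu\psi_u^2+\mu(\ee^{\mu u}-1)(z-1)\psi_u\;.
$$
In both cases $[\chi'_u]_2\lesssim w(u)^2$. By Fubini's theorem,
\begin{equation}
\label{split}
nA-L_a=(nx-aI)\,b(z-1)+\int_0^\infty\big(npR_p(t-u)-a\ee^{-\nu u}\big)\chi'_u\,\dd u\;.
\end{equation}
Put $E(u)=npR_p(t-u)-\alpha\ee^{-\nu u}$. Then $|E(u)|\lesssim\alpha\ee^{-\nu u}$. By lemma \ref{lem:renew}(c), for each $\delta>0$ there is $s_*$ such that, for $n$ large, $|E(u)|\le\delta\alpha\ee^{-\nu u}$ on $[0,t-s_*]$. For fixed $s_*$,
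$$
\alpha\int_{t-s_*}^\infty w(u)^2\ee^{-\nu u}\,\dd u\longrightarrow0\;.
$$
Indeed this is $O(np)$ if $\rho<2$, and $O(\ee^{(2\mu-\nu)t})$ if $\rho>2$. If $\rho=2$ it is $O((1+(u_b-t)^+)/\log\alpha)$, where $\nu(u_b-t)=\log(np)+O(\log\log\alpha)$. Together with (\ref{orders}), this shows that the integral in (\ref{split}) tends to $0$ in $[\,\cdot\,]_2$ whenever $a\sim\alpha$.

Since $[b(z-1)]_1\le1$, it remains to make $nx-aI$ small. Note that $nx-\alpha I=\int E\,\dd w$. If $\rho>1$, this is $o(\alpha I)$, because $\int_{t-s_*}^\infty\ee^{-\nu u}\dd w(u)=O(\ee^{(\mu-\nu)t}/b)$. So $a=nx/I$ is suitable. If $\rho=1$, take $a=\alpha$. With $f(s)=\ee^{-\nu s}R_0(s)-C$,
$$
nx-\alpha I=-D+\frac{\alpha}{Cb}\Big(f(t)+\nu\int_{t-u_b}^tf(s)\,\dd s\Big)\;.
$$
Here $\alpha\le b$ and $t-u_b\to\infty$. The right hand side tends to $0$ by lemmas \ref{lem:Q} and \ref{lem:renew}(d).

\medskip\noindent
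\emph{Sufficiency, with cancellation.} The remaining case is $\rho=2$, with $\lambda/(n\log\lambda)$ bounded away from $0$. Constants may now depend on the sequence. By the condition and $np\lesssim\lambda$, both $\lambda/n$ and $\log(np)$ have order $\log\lambda$. Since $\mu/\nu_p\to\frac12$, (\ref{compare}) gives $\ee^{\mu t}\le\lambda^{1/2-c}$. Set
$$
B=\sqrt{\lambda\log\lambda}\;,\qquad\theta_0=(\log\lambda)^2/B\;,\qquad a=\EE M/2\;.
$$
At any scale $B'\ge1/\theta_0$ we have $w(u)=\ee^{\mu u}/B'$ on $[0,t]$, hence $nx=2a/B'$. By (\ref{moments}), $a\sim\lambda$, so $x\to0$ uniformly over these scales.

At scale $B$, lemma \ref{lem:two} gives $V(y)\to y^2$. In particular $nx_2$ and $nx^2$ are bounded. A clone of age $u$ has third moment at most $6\ee^{3\mu u}$, so
$$
n\im A(\ee^{\ii y/B})=2ay/B+O(w(t)\,nx_2)=2ay/B+o(1)\;.
$$
By corollary \ref{cor:log}, $\ee^{-2\ii ay/B}F(\ee^{\ii y/B})^n\to\ee^{-y^2}$. By (\ref{h2}), the same is true with $g_a$ in place of $F^n$.

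Both convergences hold in $L^1([-\pi B,\pi B])$. For $g_a$, this follows from (\ref{omega}) and (\ref{decay}). For $F^n$ and $0<|\theta|\le\theta_0$, corollary \ref{cor:log} at scale $1/|\theta|$, where $-\re A\asymp x_2$, gives
$$
|F(\ee^{\ii\theta})|^n\le\exp(-ca^2\theta^2/n)\le\exp(-cB^2\theta^2)\;.
$$
For $\theta_0\le|\theta|\le\pi$, lemma \ref{lem:Phi} and $J(\theta)\gtrsim\theta^2$ give $|F(\ee^{\ii\theta})|^n\le\exp(-c\log^3\lambda)=o(1/B)$.

By Fourier inversion, the probabilities of both laws are uniformly within $o(1/B)$ of the normal density with mean $2a$ and variance $2B^2$. Summing over the integers within $rB$ of $2a$, and letting $r\to\infty$, we obtain $d(a)\to0$. Theorem \ref{th:range} is proved.

\section{Exponential generation times}
\label{MM}
We finish with part (iii) of theorem \ref{th:rate}. Here $C=1$, $\eta=0$ and $\dd R_p\le\dd R_0=\nu\ee^{\nu s}\dd s$. Consequently
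$$
Q=-\int\psi_u\,\dd\sigma(u)\;,
$$
where $\sigma$ is a finite positive measure, equal to $\alpha\nu\ee^{-\nu u}\dd u$ on $(t,\infty)$. At any scale, $\int w\,\dd\sigma\ge np\,w(t)$. At scales $B\asymp b$, the last quantity has order $\tau$, provided that $\rho\ge2$ or $np\le1$. The two terms of the error may cancel at one frequency, but the next lemma shows that they cannot do so at two.

\begin{lemma}
\label{lem:freq}
For $B\ge1$ and $k\ge0$, let $H(y)=ky^2+\int\psi_u(\ee^{\ii y/B})\,\dd\sigma(u)$. There is a constant $y_0$ such that $|H(1)|+|H(y_0)|\gtrsim k+\int w\,\dd\sigma$.
\end{lemma}
\begin{proof}
Let $W=\int w\,\dd\sigma$. By (\ref{imag}), $|H(1)|\ge c_0W-k$ for some constant $c_0\in(0,1]$. For $y\ge1$, $|\psi_u(\ee^{\ii y/B})|\le2yw(u)$, so $|H(y)|\ge ky^2-2yW$. With $y_0=8/c_0$, we get $|H(1)|+2y_0^{-2}|H(y_0)|\ge k+c_0W/2$.
\end{proof}

If (iii) were false, there would be a sequence with $n\to\infty$, $p\to0$, $t\to\infty$ and $d(\alpha)=o(1\wedge\eps)$. In particular $d(\alpha)\to0$.

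Let us show that $\eps\to0$. This is clear if $\alpha$ is bounded, and follows from theorem \ref{th:range} if $\rho<2$. If $\rho\ge2$ and $\alpha\to\infty$, return to the proof of necessity, with $a=\alpha$. There $B\asymp b$ and $nx\asymp\kappa$. Relation (\ref{match}) says that $H(y)\to0$ for $k=vnx^2/2$. By lemma \ref{lem:freq}, $\kappa^2/n+\tau\to0$.

Proposition \ref{prop:second} now shows that $(Q+\frac v{2n}L^2)\,g_\alpha$ is $o(\eps)$, uniformly on the closed unit disk. Take $B=b$. Along a subsequence, $\kappa$ is either bounded or tends to infinity.

If $\kappa$ is bounded, evaluate at $z=b/(1+b)$, where $-\psi_u(z)\asymp w(u)$. Then $Q(z)\gtrsim\tau$, $L(z)^2\asymp\kappa^2$, and $g_\alpha(z)$ stays away from $0$. This is a contradiction.

If $\kappa\to\infty$, evaluate at $z=\ee^{\ii y/b}$, with $y=1$ and $y=y_0$. By (\ref{imag}) and (\ref{orders}), $L(z)=\ii y\alpha I+O(1)$. So $|g_\alpha(z)|\gtrsim1$ and
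$$
Q(z)+\frac v{2n}L(z)^2=-H(y)+o(\eps)\;,\qquad\mbox{with }\ k=\frac{v(\alpha I)^2}{2n}\asymp\frac{\kappa^2}n\;.
$$
This contradicts lemma \ref{lem:freq}, and the proof is complete.

\appendix
\section{Proof of Proposition \ref{prop:one}}
Denote by $F_r$, $U_r$, $A_r$ and $x(r)$ the quantities $F$, $U$, $A$ and $x$ at time $r$. The last three are taken to be $0$ for $r<0$. Since $x(r)=p\int R_p(r-u)\,\dd w(u)$ and $w$ is nondecreasing, lemma \ref{lem:renew}(a) gives
\begin{equation}
\label{xdecay}
x(r-s)\lesssim\ee^{-\nu_ps}x(r)\qquad(s\ge0)\;.
\end{equation}
For probability generating functions $P_j$, one has $\prod_jP_j-1=\sum_j(P_j-1)\prod_{l<j}P_l$. Taking expectations and using (\ref{psi}) yields $[U_r]_1\le2x(r)$. Clearly $[A_r]_1\le2x(r)$ too.

Conditioning on the first division,
$$
F_r=1-G(r)+\int_{[0,r]}\big((1-p)F_{r-s}^2+pF_{r-s}\varphi_{r-s}\big)\,\dd G(s)\;.
$$
As functions of time, therefore, $U=G*\big((2-p)U+p\psi+(1-p)U^2+pU\psi\big)$. Iterating the linear term and using (\ref{renew}),
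\begin{equation}
\label{nonlinear}
U_r-A_r=(1-p)\int_{[0,r]}U_{r-s}^2\,\dd R_p(s)+p\int_{[0,r]}U_{r-s}\psi_{r-s}\,\dd R_p(s)\;.
\end{equation}
By (\ref{xdecay}), the seminorms $[\,\cdot\,]_2$ of the two terms are bounded, up to constants, by
$$
x(r)^2\int\ee^{-2\nu_ps}\,\dd R_p(s)\qquad\mbox{and}\qquad x(r)\,p\int_{[0,r]}\ee^{-\nu_ps}w(r-s)\,\dd R_p(s)\;.
$$
Both are $\lesssim x(r)^2$, which proves $[U_r-A_r]_2\lesssim x(r)^2$.

Now take $r=t$ and let $p\to0$. Call a term \emph{negligible} if its seminorm $[\,\cdot\,]_3$ is $O(x^3)+o(x^2+p\,w(t)^2)$. Observe that $p\,w(t)x\le\sqrt p\,(x^2+p\,w(t)^2)$. Fix a large $s_*$. By the bounds above, the range $s>s_*$ contributes $O(\ee^{-cs_*}x^2)$ to (\ref{nonlinear}).

On $[0,s_*]$, the second term of (\ref{nonlinear}) is $O(R_0(s_*)\,p\,w(t)x)$, hence negligible. In the first term, $1-p$ may be replaced by $1$. Since $[U_r^2-A_r^2]_3\le[U_r-A_r]_2[U_r+A_r]_1\lesssim x(r)^3$, replacing $U_{t-s}^2$ by $A_{t-s}^2$ costs $O(x^3)$, with a constant independent of $s_*$.

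To compare $A_{t-s}$ with $\ee^{-\nu s}A_t$, write
$$
A_r=pR_p(r)\,\psi_0+p\int_0^\infty R_p(r-u)\,\psi'_u\,\dd u\;.
$$
Let $\delta>0$. By lemma \ref{lem:renew}(b), there is $r_\delta$ such that for $p$ small, $0\le s\le s_*$ and all real $r$,
$$
|R_p(r-s)-\ee^{-\nu s}R_p(r)|\le\delta R_p(r)+R_0(r_\delta)\,\II_{[0,r_\delta]}(r)\;.
$$
Moreover $pR_p(t)w(0)\le x$, and by (\ref{xdecay}),
$$
p\int_0^tR_p(t-u)w(u)\,\dd u=\int_0^tx(r)\,\dd r\lesssim x\;.
$$
With (\ref{psi}), we obtain $[A_{t-s}-\ee^{-\nu s}A_t]_1\lesssim\delta x+K_\delta\,p\,w(t)$. As $\delta$ is arbitrary, $A_{t-s}^2-\ee^{-2\nu s}A_t^2$ is $o(x^2+p\,w(t)^2)$ in $[\,\cdot\,]_2$, uniformly in $s\le s_*$. Finally, as $p\to0$,
$$
\int_{[0,s_*]}\ee^{-2\nu s}\,\dd R_p(s)\longrightarrow\int_{[0,s_*]}\ee^{-2\nu s}\,\dd R_0(s)=\frac{\gamma}{1-2\gamma}+O(\ee^{-\nu s_*})\;,
$$
and $\gamma/(1-2\gamma)=(1+v)/2$. So $U-A-\frac{1+v}2A^2$ is negligible up to $O(\ee^{-cs_*}x^2)$. Letting $s_*\to\infty$ ends the proof. \qed

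\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Angerer, W. P. (2010). Proliferation model dependence in fluctuation analysis: the neutral case. \emph{J. Math. Biol.} 61, 55--93.
\item Brouard, V. and Leman, H. (2026). Limiting sizes of supercritical branching populations in the power law mutation regime on a general finite trait space. arXiv:2612.33669.
\item \v{C}ekanavi\v{c}ius, V. and Novak, S. Y. (2022). Compound Poisson approximation. \emph{Probab. Surveys} 19, 271--350.
\item Cheek, D. and Antal, T. (2018). Mutation frequencies in a birth-death branching process. \emph{Ann. Appl. Probab.} 28, 3922--3947.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and its Applications}, vol.~II, 2nd ed. Wiley.
\item Hamon, A. and Ycart, B. (2012). Statistics for the Luria-Delbr\"uck distribution. \emph{Electron. J. Stat.} 6, 1251--1272. arXiv:1203.3422.
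\item Harris, T. E. (1963). \emph{The Theory of Branching Processes}. Springer.
\item Keller, P. and Antal, T. (2015). Mutant number distribution in an exponentially growing population. \emph{J. Stat. Mech.}, P01011.
\item Kessler, D. A. and Levine, H. (2015). Scaling solution in the large population limit of the general asymmetric stochastic Luria-Delbr\"uck evolution process. \emph{J. Stat. Phys.} 158, 783--805.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\item Lea, D. E. and Coulson, C. A. (1949). The distribution of the numbers of mutants in bacterial populations. \emph{J. Genetics} 49, 264--285.
\item Luria, S. E. and Delbr\"uck, M. (1943). Mutations of bacteria from virus sensitivity to virus resistance. \emph{Genetics} 28, 491--511.
\item Mazoyer, A. (2017). Time inhomogeneous mutation models with birth date dependence. \emph{Bull. Math. Biol.} 79, 2929--2953.
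\item M\"ohle, M. (2005). Convergence results for compound Poisson distributions and applications to the standard Luria-Delbr\"uck distribution. \emph{J. Appl. Probab.} 42, 620--631.
\item Montgomery-Smith, S. J. and Oveys, H. (2021). Age-dependent branching processes and applications to the Luria-Delbr\"uck experiment. \emph{Electron. J. Differential Equations} 2021, no.~56, 1--22.
\item Nerman, O. (1981). On the convergence of supercritical general (C-M-J) branching processes. \emph{Z. Wahrsch. verw. Gebiete} 57, 365--395.
\item Roos, B. (2003). Kerstan's method for compound Poisson approximation. \emph{Ann. Probab.} 31, 1754--1771.
\item Ycart, B. (2013). Fluctuation analysis: can estimates be trusted? \emph{PLoS ONE} 8, e80958.
\item Ycart, B. (2014). Fluctuation analysis with cell deaths. \emph{J. Appl. Probab. Statist.} 9, 13--29. arXiv:1207.4375.
\item Zheng, Q. (1999). Progress of a half century in the study of the Luria-Delbr\"uck distribution. \emph{Math. Biosci.} 162, 1--32.
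\end{list}

\end{document}
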